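# Biased Stochastic Gradient Descent under Local Geometry: A Short Proof by a Barrier Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Song, Weissmann, Staudigl and Iannelli on stochastic gradient descent (SGD) with a biased oracle. The theorem assumes smoothness, gradient domination and the oracle bounds on one sublevel set. It states that the iterates stay in this set with a prescribed probability, and it bounds the optimality gap on that event, in expectation and almost surely. We apply a one-sided Huber function to the current objective value, which reduces confinement to summing a one-step inequality. This replaces the cumulative error processes, the stopping argument and the separate estimate for long steps in the original confinement proof. Each of the two rates then takes one more telescoping sum, and no martingale convergence theorem is needed. All constants and exponents of the theorem are retained.

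## 1. Introduction

In policy optimization, the cost is often regular only on its sublevel sets, and gradients estimated from data are biased. The linear quadratic regulator (LQR) is the standard example. An analysis of SGD in this setting must keep the iterates in the region where the assumptions hold, and then show that they converge there. Song, Weissmann, Staudigl and Iannelli [12, Theorem 3.5] do both, with a bias that is controlled only in the mean. Their proof, which includes [12, Lemmas 3.2 and 3.3], is the only earlier proof of this theorem known to us. The aim of this paper is to simplify it.

### Confinement of the iterates

Bounding an exit probability by the expectation of a non-negative Lyapunov function is a classical method of Kushner [4], also known under the name of barrier certificates [9]. For the LQR, [6] uses the optimality gap as the Lyapunov function. The resulting bound contains the ratio of the initial gap to the gap at the boundary of the sublevel set. This ratio does not decrease with the step sizes, so the argument cannot give an arbitrary confidence level on a given set.

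To reach any confidence level, [7], building on [1] among other works, studies the process $R_i=M_i^2+S_i$, where $M_i$ and $S_i$ accumulate the first-order and second-order errors. This construction is adapted to gradient domination in [14], and to biased oracles and local smoothness in [12]. In [12], a union bound first excludes long steps. An induction then shows that the iterates are confined while $R_i$ is small. Finally, $R_i$ is stopped at a threshold and estimated.

### Rates in expectation and almost surely

Gradient domination leads to a linear recursion for the expected gap. It is usually solved by unrolling it and treating early and late terms separately [8, 12]. The almost-sure rates in [3, 5, 11, 12, 14] apply the Robbins–Siegmund theorem [10] to a rescaled process. A known alternative combines Ville's maximal inequality [13] with the Borel–Cantelli lemma along blocks of iterations; see, for example, [15, Lemma 5]. We take this second route and prove the inequality we need.

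### Contributions

The main new step is the confinement argument. We replace the history-dependent process $R_i$ by a one-sided Huber function [2] of $f(X_i)-f(X_0)$, frozen at a fixed value once confinement fails. This barrier starts at zero, so the initial gap does not enter the exit probability. Long steps are absorbed pathwise into the quadratic term, for the barrier and for the gap alike, so their probability is never estimated separately.

The recursion for the gap that we obtain is the one in [12]. We solve it with the same midpoint as there, but in a single sum. No result of [12] is used, and the only probabilistic tools are conditional expectation and the first Borel–Cantelli lemma. Section 3 proves the theorem from two lemmas, whose proofs make up the Appendix.

### Notations

We write $\mathbb Z_+=\{0,1,\dots\}$, $u_+=\max\{u,0\}$ and $1/\infty=0$. The indicator of an event $A$ is $\mathbf 1_A$, and a product with $\mathbf 1_A$ is zero outside $A$. Sums without limits run over $\mathbb Z_+$.

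## 2. Preliminaries

Let $\mathcal X$ be a finite-dimensional real inner product space. Let $f:\mathcal X\to\mathbb R\cup\{+\infty\}$ be continuously differentiable on its domain, with minimum value $f^*=f(X^*)$. Fix a point $X_0$ and a finite level $J_0>f(X_0)$, and set $\mathcal S:=\{X: f(X)\le J_0\}$.

**Assumption 2.1 (Local Geometry).** There are constants $\mu,L>0$, $b\ge0$ and $r\in(0,\infty]$ such that, for all $X\in\mathcal S$ and $\|h\|\le r$,

$$f(X)-f^*\le\mu\|\nabla f(X)\|^2,\qquad \|\nabla f(X)\|\le b, \tag{2.1}$$

$$f(X+h)\le f(X)+\langle\nabla f(X),h\rangle+\tfrac L2\|h\|^2. \tag{2.2}$$

In [12], these constants are functions of the level, with $L(\cdot)$ and $b_\nabla(\cdot)$ non-decreasing and $r(\cdot)$ non-increasing. The hypotheses made there thus imply Assumption 2.1 with $\mu=\mu(J_0)$, $L=L(J_0)$, $b=b_\nabla(J_0)$ and $r=r(J_0)$.

### 2.1. Stochastic Gradient Descent

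Given deterministic step sizes $\eta_i>0$ and oracle outputs $\hat g_i$, the iterates are

$$X_{i+1}=X_i-\eta_i\hat g_i,\qquad i\in\mathbb Z_+.$$

Each $\hat g_i$ is $\mathcal F_{i+1}$-measurable for a filtration $\{\mathcal F_i\}$, so that $X_i$ is $\mathcal F_i$-measurable. We abbreviate $\mathbb E_i:=\mathbb E[\,\cdot\mid\mathcal F_i]$.

## 3. Convergence Analysis of SGD by a Barrier Function

We recall the oracle model of [12] in Section 3.1 and prove the theorem in Section 3.2.

### 3.1. Biased Oracle

**Assumption 3.1 (Oracle).** There are constants $c\ge0$ and $\Delta_0,\beta>0$ such that, for every $i\in\mathbb Z_+$,

$$\mathbb E_i[\hat g_i]=\nabla f(X_i)+\Delta_i,\qquad \mathbb E_i\big[\|\hat g_i\|^2\big]\le c\qquad\text{a.s. on }\{X_i\in\mathcal S\},$$

where $\Delta_i$ is $\mathcal F_i$-measurable and $\mathbb E\big[\|\Delta_i\|\mathbf 1_{\{X_i\in\mathcal S\}}\big]\le\Delta_0(i+1)^{-\beta}$.

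### 3.2. Confinement and Convergence

Assumptions 2.1 and 3.1 are in force from now on. The confinement events are

$$F_i:=\{X_k\in\mathcal S\text{ and }\|X_k-X_{k-1}\|\le r\text{ for }1\le k\le i\},\qquad F:=\bigcap_iF_i.$$

They decrease with $i$, each $F_i$ belongs to $\mathcal F_i$, and $F_0$ is the sure event. On $F_i$, define the gap, the step length, the first-order change and the size of the bias by

$$Y_i:=f(X_i)-f^*,\qquad s_i:=\eta_i\|\hat g_i\|,\qquad t_i:=-\eta_i\langle\nabla f(X_i),\hat g_i\rangle,\qquad d_i:=\|\Delta_i\|,$$

and set all four to zero outside $F_i$. On $F_i$ we have $\mathbb E_i[t_i]=-\eta_i\|\nabla f(X_i)\|^2-\eta_i\langle\nabla f(X_i),\Delta_i\rangle$. The assumptions therefore give

$$|t_i|\le bs_i,\qquad \mathbb E_i[s_i^2]\le c\eta_i^2,\qquad \mathbb E_i[t_i]\le-\frac{\eta_i}{\mu}Y_i+b\eta_id_i,\qquad \mathbb E[d_i]\le\Delta_0(i+1)^{-\beta}. \tag{3.1}$$

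As in [12], let $\epsilon>0$ solve $\sqrt\epsilon+\epsilon=J_0-f(X_0)$. Define the one-sided Huber function $\varphi:\mathbb R\to[0,\infty)$ by

$$\varphi(0)=0,\qquad\varphi'(u)=\min\{2u_+,\,2\sqrt\epsilon,\,1\},$$

and the barrier by

$$Z_i:=\begin{cases}\varphi(Y_i-Y_0)&\text{on }F_i,\\ \epsilon&\text{outside }F_i.\end{cases}$$

The first lemma gives inequalities for $Y_i$ and $Z_i$ that hold for every outcome, even if the step is too long or leaves $\mathcal S$.

**Lemma 3.2 (One-step Bounds).** *For every $i\in\mathbb Z_+$,*

$$Y_{i+1}\le Y_i+t_i+\Big(\frac L2+\frac br\Big)s_i^2, \tag{3.2}$$

$$Z_{i+1}\le Z_i+\varphi'(Y_i-Y_0)\,t_i+\Big(b^2+\frac L2+\frac{\epsilon}{r^2}\Big)s_i^2. \tag{3.3}$$

Summing the expectations in (3.3) yields the second lemma.

**Lemma 3.3 (Confinement).** *For any positive deterministic step sizes,*

$$\mathbb P(F^c)\le\frac{b^2c+\frac12Lc}{\epsilon}\sum_i\eta_i^2+\frac{2b\Delta_0}{\sqrt\epsilon}\sum_i\eta_i(i+1)^{-\beta}+\frac{c}{r^2}\sum_i\eta_i^2. \tag{3.4}$$

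We can now state [12, Theorem 3.5], with its step-size conditions written out.

**Theorem 3.4.** *Let Assumptions 2.1 and 3.1 hold. Let $\underline\eta(i+1)^{-\kappa}\le\eta_i\le\bar\eta(i+1)^{-\kappa}$ for all $i$, where $0<\underline\eta\le\bar\eta<\mu$, $\kappa\in(\frac12,1)$ and $\kappa+\beta>1$. Let $\delta_1,\delta_2,\delta_3>0$ have sum $\delta<1$, and suppose that*

$$\frac{b^2(\sqrt c+b)^2+\frac12Lc}{\epsilon}\sum_i\eta_i^2\le\delta_1,\qquad \frac{2b\Delta_0}{\sqrt\epsilon}\sum_i\eta_i(i+1)^{-\beta}\le\delta_2,\qquad \frac c{r^2}\sum_i\eta_i^2\le\delta_3. \tag{3.5}$$

*Then $\mathbb P(F)\ge1-\delta$, and the gap satisfies the following two bounds.*

*1. For every $i\in\mathbb Z_+$,*

$$\begin{aligned}\mathbb E\big[(f(X_i)-f^*)\mathbf 1_F\big]\le{}&(f(X_0)-f^*)\,e^{-\frac{\underline\eta}{\mu(1-\kappa)}\left((i+1)^{1-\kappa}-1\right)}\\&+\gamma_1e^{-\gamma(i+1)^{1-\kappa}}+\gamma_2(i+1)^{-\beta}+\gamma_3(i+1)^{-\kappa},\end{aligned} \tag{3.6}$$

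*where*

$$\nu:=c\Big(\frac L2+\frac br\Big),\qquad \gamma:=\frac{\underline\eta\,(1-(3/4)^{1-\kappa})}{\mu(1-\kappa)},\qquad \gamma_2:=2^\beta\mu b\Delta_0,\qquad \gamma_3:=2^\kappa\mu\bar\eta\nu,$$

$$\gamma_1:=\bar\eta b\Delta_0\Big(1+\frac1{\kappa+\beta-1}\Big)+\bar\eta^2\nu\Big(1+\frac1{2\kappa-1}\Big).$$

*2. For every $\lambda\in(\max\{2-2\kappa,\,2-\kappa-\beta\},1)$,*

$$(f(X_i)-f^*)\mathbf 1_F=o\big(i^{-(1-\lambda)}\big)\quad\text{almost surely.}$$

*Proof.* Since $c\le(\sqrt c+b)^2$, (3.4) and (3.5) give $\mathbb P(F^c)\le\delta$. Since $0\le(f(X_i)-f^*)\mathbf 1_F\le Y_i$, it suffices to prove both rates for $Y_i$.

*Step 0 (recursion).* By (3.1) and (3.2),

$$\mathbb E_i[Y_{i+1}]\le\Big(1-\frac{\eta_i}\mu\Big)Y_i+\eta_i(bd_i+\nu\eta_i). \tag{3.7}$$

The last term is non-negative and has expectation at most $\eta_iw_i$, where

$$w_i:=b\Delta_0(i+1)^{-\beta}+\nu\bar\eta(i+1)^{-\kappa}.$$

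The sequence $w_i$ is non-increasing. Moreover, $\sum_i\eta_iw_i\le\gamma_1$, because $\sum_{k\ge1}k^{-p}\le1+\frac1{p-1}$ for $p>1$.

*Part I (expectation).* The bound (3.6) is trivial for $i=0$. Fix $i\ge1$ and put

$$m:=\lfloor i/2\rfloor,\qquad a_k:=\big(\mathbb E[Y_k]-\mu w_m\big)_+,\qquad q_k:=\exp\Big(\frac{\underline\eta\,(k+1)^{1-\kappa}}{\mu(1-\kappa)}\Big).$$

We have $\log(q_{k+1}/q_k)=\frac{\underline\eta}{\mu}\int_{k+1}^{k+2}x^{-\kappa}\,dx\le\eta_k/\mu$, and hence $0\le1-\eta_k/\mu\le q_k/q_{k+1}$. Taking expectations in (3.7) gives

$$\mathbb E[Y_{k+1}]-\mu w_m\le\Big(1-\frac{\eta_k}\mu\Big)\big(\mathbb E[Y_k]-\mu w_m\big)+\eta_k(w_k-w_m).$$

For $k\ge m$ the last term is non-positive, and for $k<m$ we have $q_{k+1}\le q_m$. In both cases $q_{k+1}a_{k+1}\le q_ka_k+q_m\eta_kw_k$. Summing over $k<i$ and using $a_0\le Y_0$ yields

$$\mathbb E[Y_i]\le a_i+\mu w_m\le Y_0\frac{q_0}{q_i}+\gamma_1\frac{q_m}{q_i}+\mu w_m.$$

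Since $\frac12(i+1)\le m+1\le\frac34(i+1)$, we have $q_m/q_i\le e^{-\gamma(i+1)^{1-\kappa}}$ and $\mu w_m\le\gamma_2(i+1)^{-\beta}+\gamma_3(i+1)^{-\kappa}$. This proves item 1.

*Part II (almost-sure bound).* Let $\theta>0$ and $1\le n\le N$. For $i\ge n$, put $G_i:=\{Y_n,\dots,Y_i\le\theta\}\in\mathcal F_i$. Then

$$\theta\,\mathbf 1_{G_N^c}\le Y_n+\sum_{i=n}^{N-1}\mathbf 1_{G_i}(Y_{i+1}-Y_i).$$

Indeed, the right-hand side telescopes to the first of $Y_n,\dots,Y_N$ that exceeds $\theta$, or to $Y_N\ge0$ if there is none. By (3.7), the $i$-th summand has expectation at most $\eta_iw_i$. Letting $N\to\infty$ gives the Ville-type inequality

$$\theta\,\mathbb P\Big(\sup_{i\ge n}Y_i>\theta\Big)\le\mathbb E[Y_n]+\sum_{i\ge n}\eta_iw_i=O(n^{-\rho}),\qquad\rho:=\min\{2\kappa-1,\,\kappa+\beta-1\}. \tag{3.8}$$

Here we used $\mathbb E[Y_n]=O(n^{-\min\{\kappa,\beta\}})$ from Part I, and $\rho<\min\{\kappa,\beta\}$.

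The condition on $\lambda$ reads $0<1-\lambda<\rho$. Choose $\sigma\in(1-\lambda,\rho)$. For $n=2^j$ and $\theta=2^{-j\sigma}$, the probabilities in (3.8) are $O(2^{-j(\rho-\sigma)})$, hence summable in $j$. By the Borel–Cantelli lemma, almost surely $\sup_{i\ge2^j}Y_i\le2^{-j\sigma}$ for all large $j$. Taking $j=\lfloor\log_2i\rfloor$ gives $Y_i\le(i/2)^{-\sigma}$ for all large $i$, which proves item 2. ∎

We add three comments, none of which is needed for the proof.

1. The barrier is related to the process $R_i=M_i^2+S_i$ of [7, 12, 14], which explains why it reproduces the conditions (3.5). For $\epsilon\ge\frac14$, one has $\varphi(u)=\min\{M^2+S: S\ge0,\ M+S\ge u\}$. Thus $\varphi(u)$ is the smallest value of $R_i$ that could account for an increase $u$ of the objective. Only this value has to be tracked.
2. The proof gives slightly more than the theorem. By (3.4), the constant $b^2(\sqrt c+b)^2$ in (3.5) can be lowered to $b^2c$. In addition, (3.8) is a tail bound that holds simultaneously for all iterations from $n$ on.
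3. The LQR results of [12, Section 4] verify the assumptions for two gradient estimators and then invoke the theorem. The present proof can be substituted there without further changes.

## 4. Conclusion

We reproved the convergence theorem of [12] with its original constants and exponents. After two pathwise one-step inequalities, the confinement probability, the bound in expectation and the almost-sure rate each come from one telescoping sum. The main simplification is a barrier that vanishes at the initial objective value and, until confinement fails, depends only on the current one.

## Appendix A. Proofs in Section 3

### A.1. Proof of Lemma 3.2

*Step 1 (the Huber function).* The function $\varphi$ is non-decreasing and $1$-Lipschitz, and $\varphi'$ is $2$-Lipschitz. Hence, for $u,t\in\mathbb R$ and $v\ge0$,

$$\varphi(u+t+v)\le\varphi(u+t)+v\le\varphi(u)+\varphi'(u)t+t^2+v. \tag{A.1}$$

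Moreover, $\varphi(\sqrt\epsilon+\epsilon)\ge\epsilon$. Indeed, if $2\sqrt\epsilon\le1$, then already $\varphi(\sqrt\epsilon)=\epsilon$, and otherwise $\varphi'=1$ on $[\sqrt\epsilon,\sqrt\epsilon+\epsilon]$.

*Step 2 (one iteration).* Outside $F_i$, (3.2) and (3.3) read $0\le0$ and $\epsilon\le\epsilon$. On $F_i$, put $U:=Y_i+t_i+\frac L2s_i^2$. It suffices to show that

$$Y_{i+1}\le U+\frac br s_i^2,\qquad Z_{i+1}\le\varphi(U-Y_0)+\frac\epsilon{r^2}s_i^2. \tag{A.2}$$

The first inequality is (3.2). The second gives (3.3) by (A.1), with $u=Y_i-Y_0$, $t=t_i$ and $v=\frac L2s_i^2$, since $t_i^2\le b^2s_i^2$.

If $s_i>r$, then $F_{i+1}$ fails, so $Y_{i+1}=0$ and $Z_{i+1}=\epsilon$. Now (A.2) follows from $U\ge-bs_i\ge-bs_i^2/r$, from $\varphi\ge0$, and from $s_i^2/r^2>1$.

If $s_i\le r$, then (2.2) gives $0\le f(X_{i+1})-f^*\le U$, so $Y_{i+1}\le U$. If $F_{i+1}$ holds, then $Z_{i+1}\le\varphi(U-Y_0)$ by monotonicity. If it fails, then $f(X_{i+1})>J_0$. Hence $U-Y_0>\sqrt\epsilon+\epsilon$, and Step 1 gives $Z_{i+1}=\epsilon\le\varphi(U-Y_0)$. ∎

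### A.2. Proof of Lemma 3.3

The factor $\varphi'(Y_i-Y_0)$ is $\mathcal F_i$-measurable and lies in $[0,2\sqrt\epsilon]$, and $\mathbb E_i[t_i]\le b\eta_id_i$. Taking expectations in (3.3) and using (3.1) therefore gives

$$\mathbb E[Z_{i+1}]\le\mathbb E[Z_i]+2\sqrt\epsilon\,b\Delta_0\,\eta_i(i+1)^{-\beta}+c\Big(b^2+\frac L2+\frac\epsilon{r^2}\Big)\eta_i^2.$$

Sum over $i<n$, and use $Z_0=0$ and $Z_n\ge\epsilon\mathbf 1_{F_n^c}$. Dividing by $\epsilon$ and letting $n\to\infty$ gives (3.4). ∎
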